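# Transport versus Reconstruction through a Lipschitz Bottleneck: Limits of Label Matching on the Cube

Claude

*Autonomous unpublished manuscript*

**Abstract**

The theory behind LAMDA (Le et al., 2021a) equates two problems: transporting a target distribution to a source distribution through a latent space, and reconstructing source examples from aligned latent codes. That identity allows arbitrary measurable maps. We show that it fails by a power of $L$ when the product of the encoder and decoder Lipschitz constants is at most $L$. Let both domains be uniform on $[0,1]^d$, let the latent dimension be $m<d$, and let $L\to\infty$ with $d,m,p$ fixed. The best $p$-Wasserstein error has order $L^{-m/(d-m)}$. We prove that the best $L^p$ reconstruction error is polynomially larger for every $1\le p<\infty$, and equals $L^{-m/(d-m+p)+o(1)}$ when $p(m-1)\le d-m$. We also prove that the least probability of exceeding a fixed small reconstruction error has order exactly $L^{-\lceil m/2\rceil}$, for every $d>m$. For an affine labeling rule shared by the two domains, the same rates (with $p=1$) govern the label shift, although bounds based on label marginals give zero.

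## 1. Introduction

Deep domain adaptation sends source and target examples to a common latent space, usually of smaller dimension than the data. Le et al. (2021a) analyze this practice through a transformation $T=T^2\circ T^1$, where $T^1$ encodes a target example and $T^2$ decodes it as a source example. They measure two defects of $T$. The *data shift* is the Wasserstein distance from $T_\#\mathbb P^t$ to $\mathbb P^s$. The *label shift* compares the label distribution at $\mathbf x$ with the one at $T(\mathbf x)$. Their Theorem 4 states that the least data shift equals the least reconstruction error of a source autoencoder whose codes are aligned with the target codes.

That theorem places no regularity condition on the maps. For atomless distributions both sides are then zero, even with one latent coordinate. Networks, however, have finite Lipschitz constants. It is therefore natural to ask whether the theorem has a quantitative form: do the two problems remain comparable under a common Lipschitz budget $L$?

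We show that they do not, even when the source and target are the same uniform distribution. A transport map only has to spread an $m$-dimensional surface through the data space. An autoencoder must also carry each example to the nearby part of that surface, continuously in the example. This creates two obstructions.

The first is metric. The codes must cross latent hypersurfaces, on which only $m-1$ coordinates are available to describe an example. When $p(m-1)\le d-m$, this changes the exponent from $m/(d-m)$ to $m/(d-m+p)$. A recursive encoder shows that the new exponent is optimal.

The second is topological. Some examples must be reconstructed badly, and their least possible mass has order $L^{-\lceil m/2\rceil}$. This exponent does not depend on $d$, and increasing an odd latent dimension by one does not improve it as long as a bottleneck remains.

Together the two obstructions determine the reconstruction exponent for every $p$ when $m\le2$. For $m\ge3$ and $p(m-1)>d-m$, our bounds on that exponent do not match.

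**Related work.** The identity between transport and reconstruction goes back to Wasserstein autoencoders (Tolstikhin et al., 2018). Patrini et al. (2019) prove a version for encoder classes that contain universal approximators, and Chakraborty & Bartlett (2024) give statistical rates for data of low intrinsic dimension. Generators that increase dimension are built from sawtooth maps by Bailey & Telgarsky (2018) and Perekrestenko et al. (2020). Our transport baseline is a variant of their idea.

The closest lower bounds are topological (Batson et al., 2021; Kvalheim & Sontag, 2024; 2025). Kvalheim & Sontag (2025, Theorem 1) bound the *maximum* error of a continuous autoencoder from below when $m<d$. Their earlier paper (2024, Remark 10) observes that a Lipschitz constraint turns such a bound into a bound on the size of the bad set. Taking a ball around one bad point gives mass of order $L^{-d}$, which we improve to the optimal order $L^{-\lceil m/2\rceil}$. The stable widths of Cohen et al. (2022) use Lipschitz encoders and decoders, but also measure maximum error. We know of no earlier determination of the average-error exponent.

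Within domain adaptation, Zhao et al. (2019) derive lower bounds from unequal label marginals, and Johansson et al. (2019) study the information lost by non-invertible encoders. Le et al. (2021b) minimize the label shift over all transport maps. Our label shift bounds come from the regularity of the maps and hold for identical domains.

Several of our tools are borrowed. The metric lower bound uses sphere separators (Miller et al., 1997; Har-Peled, 2011), in the spirit of the Kolmogorov–Barzdin estimates (see Gromov & Guth, 2012). The recursive encoder is inspired by fat-tree layouts (Leiserson, 1985). The topological bounds use the van Kampen–Flores theorem (see Matoušek, 2003) and projection to a skeleton (Federer & Fleming, 1960).

## 2. Main Theoretical Results

### 2.1. Theoretical setting

Fix integers $1\le m<d$ and a real number $1\le p<\infty$, and put
$$n:=d-m,\qquad k:=\lceil m/2\rceil .$$
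Both data spaces are $Q=[0,1]^d$, and $\mathbb P^s=\mathbb P^t=\mathbb P$ is uniform. Distances, Lipschitz constants and the Wasserstein distance $W_p$ refer to the maximum norm $|\cdot|$. Other norms change only constants. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants depending on $d,m,p$ and on any parameter shown as a subscript.

For a budget $L\ge1$, we allow $L$-Lipschitz encoders $T^1,G^1:Q\to\mathbb R^m$ and $1$-Lipschitz decoders $T^2:\mathbb R^m\to Q$. Rescaling the latent space shows that only the product of the encoder and decoder budgets matters. The two sides of Theorem 4 of Le et al. (2021a) become
$$\mathcal W_p(L):=\inf_{T^1,T^2}W_p\big((T^2\circ T^1)_\#\mathbb P^t,\ \mathbb P^s\big),$$
$$\mathcal R_p(L):=\inf_{T^1,T^2}\ \inf_{G^1:\,G^1_\#\mathbb P^s=T^1_\#\mathbb P^t}\ \mathbb E_{\mathbb P^s}\big[|\mathbf x-T^2(G^1(\mathbf x))|^p\big]^{1/p}.$$
Taking $T^1=G^1$ satisfies the alignment constraint, so $\mathcal R_p(L)$ is simply the best autoencoder error. We also consider the least failure probability at tolerance $\varepsilon$,
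$$\mathcal F_\varepsilon(L):=\inf_{G^1,T^2}\mathbb P\big(|\mathbf x-T^2(G^1(\mathbf x))|>\varepsilon\big).$$

### 2.2. Gap between transport and reconstruction

We begin with the baseline.

**Proposition 1.** $\mathcal W_p(L)\asymp L^{-m/n}$.

Our first main result shows that reconstruction never attains this rate.

**Theorem 2.** *Let $\zeta>0$.*

*i) If $p(m-1)\le n$, then*
$$L^{-m/(n+p)}\ \lesssim\ \mathcal R_p(L)\ \lesssim_\zeta\ L^{-m/(n+p)+\zeta}.$$

*ii) If $p(m-1)>n$, then $L^{-(m-1)/n}\lesssim\mathcal R_p(L)\lesssim_\zeta L^{-1/p+\zeta}$.*

In both cases $\mathcal R_p(L)/\mathcal W_p(L)$ grows at least as a power of $L$. In case (i), error $\varepsilon$ costs a budget of order $\varepsilon^{-n/m}$ for transport and $\varepsilon^{-(n+p)/m+o(1)}$ for reconstruction. Case (i) covers $p=1$ when $d\ge2m-1$, and $p=2$ when $d\ge3m-2$.

### 2.3. Probability of a large error

Our second main result needs no relation between the dimensions beyond $m<d$.

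**Theorem 3.** *There is $\varepsilon_0=\varepsilon_0(d,m)>0$ such that, for all $0<\varepsilon\le\varepsilon_0$ and $L\ge1$,*
$$L^{-k}\ \lesssim\ \mathcal F_\varepsilon(L)\ \lesssim\ \varepsilon^{-(2dm+1)k}L^{-k}.$$
*The lower bound needs only that $G^1$ be continuous and that $T^2\circ G^1$ be $L$-Lipschitz.*

**Corollary 4.** *For all $d,m,p$ as above,*
$$L^{-k/p}\lesssim\mathcal R_p(L)\lesssim L^{-k/(p+(2dm+1)k)}.$$
*If $m\le2$, then $\mathcal R_p(L)=L^{-\min\{m/(n+p),\,1/p\}+o(1)}$ for every $p\ge1$.*

**Remark 5.** We note the scope of these results.

- Some restriction on $p$ in Theorem 2(i) is necessary. For $m\ge2$, Corollary 4 rules out the exponent $m/(n+p)$ once $p(m-k)>kn$. For $m=2$, our restriction is exactly the right one.
- The lower bounds on $\mathcal R_p$ and $\mathcal F_\varepsilon$ hold for any target and any source whose density is bounded below on some cube, with constants and $\varepsilon_0$ depending on the source. To see this, restrict to that cube, clip the decoder to it, and rescale.
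- The rates are unchanged for ReLU networks of unrestricted size with the same Lipschitz budgets. On a compact set, an $L$-Lipschitz scalar function $f$ is a uniform limit of finite minima of functions $f(\mathbf y)+L|\cdot-\mathbf y|$. These minima are $L$-Lipschitz ReLU networks.

### 2.4. Label shift through the bottleneck

Take $2d$ classes and give both domains the supervisor
$$p^s(\cdot\mid\mathbf x)=p^t(\cdot\mid\mathbf x)=\tfrac1d\,(x_1,1-x_1,\dots,x_d,1-x_d).$$
For $T=T^2\circ T^1$, the pointwise label shift of Le et al. (2021a) is
$$\Delta_T(\mathbf x):=\|p^t(\cdot\mid\mathbf x)-p^s(\cdot\mid T(\mathbf x))\|_1 .$$

**Corollary 6.** *For this supervisor, take infima over all $T$ within budget $L$.*

*i) If $d\ge2m-1$, then both $\inf_T\mathbb E[\Delta_T]$ and $\inf_T\big(W_1(T_\#\mathbb P^t,\mathbb P^s)+\mathbb E[\Delta_T]\big)$ equal $L^{-m/(n+1)+o(1)}$.*

*ii) For every $d>m$ and every sufficiently small fixed $\varepsilon>0$, we have $\inf_T\mathbb P(\Delta_T>\varepsilon)\asymp_\varepsilon L^{-\lceil m/2\rceil}$.*

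Both label marginals are uniform, so Corollary 6 and Theorem 8 of Le et al. (2021a) detect no obstruction here. Nevertheless, the least label shift is polynomially larger than the least data shift.

All proofs are in the supplementary material.

## 3. An Encoder with the Optimal Exponent

We first remove the decoder from the problem. Let $X$ be a Borel subset of a Euclidean space with diameter at most $1$, and let $g:X\to\mathbb R^m$. A *slack* for $g$ is a Borel function $(t,\mathbf x)\mapsto e_t(\mathbf x)\in[0,1]$, nonincreasing in $t\ge0$, such that
$$|\mathbf x-\mathbf y|\le t\,|g(\mathbf x)-g(\mathbf y)|+e_t(\mathbf x)+e_t(\mathbf y)\qquad\text{for all }t,\mathbf x,\mathbf y.\tag{1}$$
Truncating a nonnegative function at $1$ preserves (1).

**Lemma 7.** *If (1) holds on $Q$ for one value $t>0$, there is a $t$-Lipschitz map $D:\mathbb R^m\to Q$ with $|\mathbf x-D(g(\mathbf x))|\le e_t(\mathbf x)$ for all $\mathbf x$.*

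The upper bounds in Theorem 2 follow from the next statement, which is formulated to allow induction on $m$ with $n$ fixed.

**Proposition 8.** *Let $n,m,M\ge1$ be integers, $d=n+m$, and $p\ge1$. Suppose that $0<\kappa<p/n$ and $\kappa(m-1)<1$. For every $w\in(0,1]$ there are a map $g:[0,1]^d\to[-1,1]^m$ and a slack $e$ for $g$ such that:*

*a) $\operatorname{Lip}(g)\lesssim_{M,\kappa}1/w$;*

*b) $g(\mathbf x)=0$ whenever some coordinate of $\mathbf x$ is a multiple of $1/M$;*

*c) $\int e_t(\mathbf x)^p\,d\mathbf x\lesssim_{M,\kappa}(t^{-\kappa}+w)^m$ for all $t>0$.*

The construction cuts the cube into cells, and each cell into a core and a thin shell. Every core receives its own latent box and is treated recursively. As an example crosses a shell, its code travels from a common hub to the box of that core.

If all these codes followed one path, the position of the example along the shell would be lost. We therefore thicken each path into a spindle. Its $m-1$ transverse coordinates encode the $(d-1)$-dimensional position along the shell, using the encoder of one lower dimension. The spindle narrows to a point at each end, which lets the pieces join continuously. The condition $\kappa(m-1)<1$ makes the error near these ends integrable.

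## 4. Conclusion

On the uniform cube, the identity between transport and reconstruction through a bottleneck does not survive a Lipschitz budget, even up to constant or logarithmic factors. We have found the reconstruction exponent when $p(m-1)\le d-m$ or $m\le2$, and the order of the failure probability for all $m<d$. The remaining exponents are open, as are the removal of $\zeta$ from Theorem 2 and the dependence of the constants on the dimensions.

---

# Supplementary Material

Throughout, we abbreviate $G=G^1$ and $\operatorname{err}(\mathbf x)=|\mathbf x-T^2(G(\mathbf x))|$. All errors are at most $1$, so upper bounds need only be proved for large $L$.

## S1. Related Background

### S1.1. Covering Lipschitz images

**Lemma 9.** *Let $R\ge1$, $0<r\le1$ and $0\le j\le m$. Let $S\subset\mathbb R^m$ be an axis-parallel $j$-dimensional cube of side at most $4R$. If $T^2$ is $1$-Lipschitz, the closed $r$-neighborhood of $T^2(S)$ is covered by $\lesssim(R/r)^j$ cubes of side $4r$.*

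*Proof.* Center the cubes at the images of an $r$-net of $S$. □

### S1.2. The van Kampen–Flores obstruction

We recall the classical argument (Matoušek, 2003, Chapter 5) in a form that covers both parities of $m$.

**Lemma 10.** *There is a finite geometric simplicial complex $K\subset\mathbb R^{m+1}$, all of whose maximal faces have dimension $k=\lceil m/2\rceil$, such that every continuous $f:K\to\mathbb R^m$ takes equal values at two points lying in disjoint faces.*

*Proof.* A complex of dimension $j$ embeds linearly in $\mathbb R^{2j+1}$ if its vertices are placed on the moment curve. For $m=2k$, let $K$ be the join of $k+1$ three-point sets, embedded in $\mathbb R^{2k+1}$. For $m=2k-1$, embed the join of $k$ three-point sets in $\mathbb R^{2k-1}$, and let $K\subset\mathbb R^{2k}$ be a cone over it.

The deleted join of $K$ consists of the formal sums $s\mathbf x\oplus(1-s)\mathbf y$ with $\mathbf x,\mathbf y$ in disjoint faces. It carries the involution that exchanges the two summands. Deleted joins commute with joins. The deleted join of three points is a hexagon with the half-turn, and that of one point is $S^0$. In both cases, therefore, the deleted join of $K$ is $S^{m+1}$ with the antipodal involution.

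The map
$$s\mathbf x\oplus(1-s)\mathbf y\ \longmapsto\ \big(2s-1,\ sf(\mathbf x)-(1-s)f(\mathbf y)\big)\in\mathbb R^{m+1}$$
is continuous and odd, so it has a zero by the Borsuk–Ulam theorem. At that zero, $s=1/2$ and $f(\mathbf x)=f(\mathbf y)$. □

### S1.3. Decoders from slacks

*Proof of Lemma 7.* Following McShane (1934), set
$$D_i(\mathbf z)=\inf_{\mathbf y\in Q}\big(y_i+e_t(\mathbf y)+t|\mathbf z-g(\mathbf y)|\big).$$
This function is $t$-Lipschitz. Taking $\mathbf y=\mathbf x$ gives $D_i(g(\mathbf x))\le x_i+e_t(\mathbf x)$, and (1) gives $D_i(g(\mathbf x))\ge x_i-e_t(\mathbf x)$. Finally, clip each coordinate to $[0,1]$. □

The pair $G=tg$, $T^2=D(\cdot/t)$ then has budget $t\operatorname{Lip}(g)$.

## S2. Theoretical Results

### S2.1. The transport rate

*Proof of Proposition 1.* The set $T^1(Q)$ lies in a cube of side $L$. By Lemma 9, the $r$-neighborhood of $T^2(T^1(Q))$ has volume $\lesssim L^mr^n$. This is at most $1/2$ for some $r\asymp L^{-m/n}$. Every coupling then moves at least half the mass by at least $r$, which proves the lower bound.

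For the upper bound, let $a\ge1$ be the largest integer with $2ma^n\le L$. Put $\lambda=a^n$ and $h=a^m$, so that $\lambda^m=h^n$. Let $A$ be the $n\times m$ matrix whose $(i,j)$ entry is the fractional part of $\lambda^{j-1}/h^i$. Let $\Lambda(u)=2\operatorname{dist}(u,\mathbb Z)$ act coordinatewise. Define
$$T^1(\mathbf x)=2m\lambda\,(x_1,\dots,x_m),\qquad T^2(\mathbf z)=\Lambda\Big(\frac{\mathbf z}{2m},\frac{A\mathbf z}{2m}\Big).$$
These maps are within budget.

Write $\lambda(x_1,\dots,x_m)=\mathbf u+\mathbf v$, where $\mathbf u$ is uniform on $[0,1)^m$ and $\mathbf v$ is independently uniform on $\{0,\dots,\lambda-1\}^m$. The integer $V=\sum_j\lambda^{j-1}v_j$ is uniform on $\{0,\dots,h^n-1\}$, and
$$A\mathbf v\equiv(V/h,\dots,V/h^n)\pmod 1 .$$
The half-open grid cell of side $1/h$ containing this point is indexed by the base-$h$ digits of $V$. It is therefore a uniformly random cell of the $n$-torus.

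Draw $\mathbf y$ uniformly from that cell. Then $(\mathbf u,A\mathbf u+\mathbf y)$ is uniform on the $d$-torus and lies within $1/h$ of $(\mathbf u,A\mathbf u+A\mathbf v)$. The map $\Lambda$ is $2$-Lipschitz and sends the uniform law on the torus to $\mathbb P$. Hence $\mathcal W_p(L)\le2/h\lesssim L^{-m/n}$. □

### S2.2. The metric lower bound

*Proof of the lower bounds in Theorem 2.* Put $q=p/n$, $\delta=3^{-m}/2$ and $\mu=G_\#\mathbb P$. Let $R$ be the least number in $[1,\infty)$ such that some closed ball $U(\mathbf z,R)$ has $\mu$-mass at least $\delta$. The minimum exists because $\mu$ has compact support. Fix such a center $\mathbf z$, and recall that balls are cubes in our norm.

*Step 1: examples encoded inside the ball.* By Lemma 9, the $r$-neighborhood of $T^2(U(\mathbf z,R))$ has volume $\lesssim R^mr^n$. This is at most $\delta/2$ for some $r=r_0\asymp R^{-m/n}$. Thus $\mathbb P(\operatorname{err}>r_0)\ge\delta/2$, and
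$$\mathbb E[\operatorname{err}^p]\gtrsim R^{-qm}.\tag{2}$$
If $R=1$, this finishes the proof. Assume from now on that $R>1$.

*Step 2: latent spheres separate the data.* The ball $U(\mathbf z,2R)$ is covered by $3^m$ balls of radius $2R/3$. Each has mass less than $\delta$, by minimality of $R$. Hence the $L$-Lipschitz function $\varphi=|G-\mathbf z|$ satisfies
$$\mathbb P(\varphi\le R)\ge\delta,\qquad\mathbb P(\varphi>2R)\ge1/2 .$$

Let $\pi_i$ delete the $i$-th coordinate, and fix $s\in(R,2R)$. Draw $\mathbf x,\mathbf x'$ independently from $\mathbb P$ and join them by changing one coordinate at a time. With probability at least $\delta/2$ we have $\varphi(\mathbf x)<s<\varphi(\mathbf x')$, and then one of the $d$ segments meets $\{\varphi=s\}$. The image of the $i$-th segment under $\pi_i$ is a uniform point of $[0,1]^{d-1}$. A union bound gives
$$\sum_{i=1}^d\operatorname{vol}_{d-1}\big(\pi_i\{\varphi=s\}\big)\ge\delta/2 .\tag{3}$$

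*Step 3: examples encoded on a sphere.* A point with $\varphi=s$ and $\operatorname{err}\le r$ lies within $r$ of $T^2(\partial U(\mathbf z,s))$. Apply Lemma 9 to the $2m$ facets of this sphere. The set of such points then has projections of volume
$$\lesssim(R/r)^{m-1}r^{d-1}=R^{m-1}r^n .$$
Choose $r_1\asymp R^{-(m-1)/n}$, independently of $s$, so that these $d$ volumes sum to at most $\delta/4$. With $E=\{\operatorname{err}>r_1\}$, inequality (3) yields
$$\sum_{i=1}^d\operatorname{vol}_{d-1}\big(\pi_i(E\cap\{\varphi=s\})\big)\ge\delta/4 .$$

For each axis-parallel line $\gamma$, the length of $\varphi(E\cap\gamma)$ is at most $L$ times the length of $E\cap\gamma$. Integrate the last display over $s\in(R,2R)$, and apply Fubini's theorem to the $\sigma$-compact sets $\{(\pi_i\mathbf x,\varphi(\mathbf x)):\mathbf x\in E\}$. This gives $\delta R/4\le dL\,\mathbb P(E)$. In particular $R\lesssim L$, and
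$$\mathbb E[\operatorname{err}^p]\ge r_1^p\,\mathbb P(E)\gtrsim R^{1-q(m-1)}/L.\tag{4}$$

*Step 4: optimization.* Suppose that $q(m-1)\le1$. Use (2) if $R\le L^{1/(1+q)}$, and (4) otherwise. Either way,
$$\mathbb E[\operatorname{err}^p]\gtrsim L^{-qm/(1+q)}=L^{-pm/(n+p)} .$$
If $q(m-1)>1$, then (4) and $R\lesssim L$ give $\mathbb E[\operatorname{err}^p]\gtrsim L^{-q(m-1)}$. □

### S2.3. The recursive encoder

Let $B=[0,1]\times[-1,1]^{m-1}$, and write $\bar u=\min\{u,1-u\}$. The next lemma places the boxes and spindles for one level of the recursion.

**Lemma 11.** *Let $N\ge1$ be an integer, $\nu=\lceil N^{1/m}\rceil$ and $\rho=1/(8\nu)$. There are $\beta\in(0,1]$, boxes $B_i=\mathbf a_i+\rho B\subset B$, and Lipschitz maps $\psi_i:[0,1]\times[-1,1]^{m-1}\to B$, for $1\le i\le N$, such that $\psi_i(0,\cdot)=0$, $\psi_i(1,\cdot)=\mathbf a_i$, and:*

*i) distinct boxes are at distance at least $\beta$.*

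*If $m\ge2$, then also:*

*ii) $|\psi_i(u,\mathbf v)-\mathbf z|\ge\beta\bar u$ whenever $\mathbf z\in\bigcup_jB_j$, or $\mathbf z=\psi_j(u',\mathbf v')$ with $j\ne i$ and $\bar u'\le\bar u$;*

*iii) $|\psi_i(u,\mathbf v)-\psi_i(u',\mathbf v')|\ge\beta\big(|u-u'|+\bar u\,|\mathbf v-\mathbf v'|\big)$.*

*Proof.* Use $N$ of the indices $i=(r,\mathbf y)\in\{1,\dots,\nu\}\times\{0,\dots,\nu-1\}^{m-1}$, and put $\mathbf a_i=(3r\rho,4\rho\mathbf y)$. The boxes lie in $B$ and are at least $2\rho$ apart. If $m=1$, take $\psi_i(u)=u\mathbf a_i$ and $\beta=\rho$.

Now let $m\ge2$, and let $\mathbf e$ be the first basis vector of $\mathbb R^{m-1}$. Set $\mathbf l_i=4\rho\mathbf y+\rho(1+r/\nu)\mathbf e$. Let $\gamma_i$ be the polygonal path with vertices
$$0,\qquad(\rho,\mathbf l_i),\qquad((3r-1)\rho,\mathbf l_i),\qquad\mathbf a_i,$$
parametrized so that the first coordinate of $\gamma_i(u)$ is $3r\rho u$. We call the other coordinates transverse.

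The path meets $\partial B$ only at $0$. It meets the boxes only at $\mathbf a_i$. Indeed, on its first and last segments the first coordinate avoids all boxes until the endpoint. On the middle segment the first transverse coordinate lies in $4\rho\mathbb Z+(\rho,2\rho]$, whereas on a box it lies in $4\rho\mathbb Z+[-\rho,\rho]$.

Distinct paths meet only at $0$. Their first segments lie on distinct rays. After those segments, paths with different $\mathbf y$ have transverse coordinates in the disjoint sets $4\rho\mathbf y+[0,2\rho]\mathbf e$. For equal $\mathbf y$ and $r<r'$, path $r$ ends before path $r'$ leaves its middle segment, and until then it has the smaller offset along $\mathbf e$.

Let $F_i$ be the union of $\partial B$, all boxes and all other paths. The function $\operatorname{dist}(\gamma_i(u),F_i)$ is continuous and positive on $(0,1)$. Near $0$ it is at least a constant times $u$, since the initial rays are distinct and point into $B$. Near $1$ it is at least a constant times $1-u$, since the only nearby part of $F_i$ is $B_i$ and the first coordinate falls short of $B_i$ by $3r\rho(1-u)$. By compactness, there is $\beta'>0$ with $\operatorname{dist}(\gamma_i(u),F_i)\ge3\beta'\bar u$ for all $i$ and $u$.

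Define $\psi_i(u,\mathbf v)=\gamma_i(u)+\beta'\bar u\,(0,\mathbf v)$. It takes values in $B$, and the triangle inequality gives (ii) with constant $\beta'$. For (iii), call its left side $\Delta$. The first coordinate gives $|u-u'|\le\Delta/(3\rho)$. Moreover,
$$\beta'\bar u|\mathbf v-\mathbf v'|=|\psi_i(u,\mathbf v)-\psi_i(u,\mathbf v')|\le\Delta+\operatorname{Lip}(\psi_i)\,|u-u'| .$$
All three claims therefore hold for a sufficiently small $\beta$. □

*Proof of Proposition 8.* We use induction on $m$, for all $M$ at once, with $n,p,\kappa$ fixed. Constants may depend on $M$ and $\kappa$, but never on $w$, $t$ or the level $\ell$.

*Step 1: encoding the boundary of a cube.* Let $\Sigma=\partial[-\frac12,\frac12]^d$, with surface measure $d\xi$. We claim that there are $f:\Sigma\to[-1,1]^{m-1}$ with $\operatorname{Lip}(f)\lesssim1/w$ and a slack $e'$ for $f$ such that
$$\int_\Sigma e'_\tau(\xi)^p\,d\xi\lesssim(\tau^{-\kappa}+w)^{m-1}\qquad\text{for all }\tau>0.\tag{5}$$
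If $m=1$, take the constant map to $\mathbb R^0$ and $e'\equiv1$.

If $m\ge2$, the induction hypothesis with grid parameter $M'=4d$ gives $\tilde g$ and $\tilde e$ on $[0,1]^{d-1}$. Choose $2d$ cells of the grid of side $1/M'$ at mutual distances at least $1/M'$. Map each facet of $\Sigma$ onto its own cell by a similarity. Assigning shared points to the first facet that contains them gives a Borel map $\chi$ with $|\chi(\xi)-\chi(\xi')|\ge|\xi-\xi'|/M'$. Put
$$f=\tilde g\circ\chi,\qquad e'_\tau=\min\{1,\ M'\,\tilde e_{\tau/M'}\circ\chi\}.$$
Then $e'$ is a slack for $f$ and satisfies (5).

By (b), $f$ vanishes on the relative boundary of every facet. If $\xi,\xi'$ lie on different facets, each is within $|\xi-\xi'|$ of the relative boundary of its own facet. Thus $\operatorname{Lip}(f)\le2\operatorname{Lip}(\tilde g)$, which proves the claim.

*Step 2: cores and shells.* Let $b\ge4$ be a multiple of $M$. Apply Lemma 11 with $N=b^d$, and put $\sigma=b\rho$. Then
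$$b^{-n/m}/16\le\sigma\le b^{-n/m}/8 .$$
Since $\kappa n<p$, we can fix $b$ so large that
$$b^{-p}\le\sigma^{\kappa m}.\tag{6}$$
Put $w_\ell=(w/4)(2\sigma)^\ell$, so that $\sum_{\ell\ge0}w_\ell\le1/2$.

The only core of level $0$ is $Q$. Cut each core of level $\ell$, of side $s_\ell$, into $N$ equal closed cells numbered $1,\dots,N$. In each cell, the concentric closed cube of side $s_{\ell+1}=(1-w_\ell)s_\ell/b$ is a core of level $\ell+1$. The rest of the cell is a shell of level $\ell$. We have $b^{-\ell}/2\le s_\ell\le b^{-\ell}$.

A point of a level-$\ell$ shell with center $\mathbf c$ has coordinates $(u,\xi)\in[0,1)\times\Sigma$ given by
$$\mathbf x=\mathbf c+(s_\ell/b)(1-w_\ell u)\,\xi.\tag{7}$$
Shells of different levels are disjoint. Shells of the same level overlap only where $u=0$, and we assign each such point to the first shell containing it.

*Step 3: the encoder.* Define $g_\ell$ to be zero outside the cores of level $\ell$. On the $i$-th cell of such a core, let $g_\ell=\psi_i(u,f(\xi))$ on the shell and $g_\ell=\mathbf a_i$ on the inner core. This map is continuous and vanishes on the cell boundaries. Set
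$$g=\sum_{\ell\ge0}\rho^\ell g_\ell .$$

On a level-$\ell$ shell, $\operatorname{Lip}(u)\lesssim b^\ell/w_\ell$ and $\operatorname{Lip}(\xi)\lesssim b^\ell$. Since $\operatorname{Lip}(f)\lesssim1/w\le1/w_\ell$, the map $g_\ell$ has Lipschitz constant $\lesssim b^\ell/w_\ell$ there. Splitting a segment at the shell boundaries extends this bound to $Q$. Hence
$$\operatorname{Lip}(\rho^\ell g_\ell)\lesssim\sigma^\ell/w_\ell\lesssim2^{-\ell}/w ,$$
and summing over $\ell$ proves (a). Property (b) holds because $M$ divides $b$ and $g$ vanishes on the boundaries of the cells of $Q$.

On a core of level $\ell$, we have $g=\text{const}+\rho^\ell H_\ell$, where $H_\ell=\sum_{j\ge\ell}\rho^{j-\ell}g_j$. Every partial sum of $H_\ell$ lies in $B$, by induction on the number of terms, because $\psi_i$ takes values in $B$ and $\mathbf a_i+\rho B\subset B$. Consequently $g$ takes values in $B$, and
$$H_\ell\in B_i\ \text{ on the $i$-th inner core},\qquad H_\ell=\psi_i(u,f(\xi))\ \text{ on the $i$-th shell}.\tag{8}$$

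*Step 4: the slack.* Let $\ell_t$ be the least $\ell\ge0$ with $\beta t\sigma^\ell<1$. For $\mathbf x$ in a level-$\ell$ shell, put
$$\tau(\mathbf x)=\beta t\sigma^\ell\bar u,\qquad e_t(\mathbf x)=b^{-\ell_t}+b^{-\ell}\big(\mathbf 1_{\tau(\mathbf x)<1}+e'_{\tau(\mathbf x)}(\xi)\big).$$
For $\mathbf x$ in no shell, put $e_t(\mathbf x)=b^{-\ell_t}$. This function is Borel and nonincreasing in $t$. We verify (1), after which we truncate at $1$.

Given $\mathbf x\ne\mathbf y$, let $\ell$ be the level of the smallest core containing both. Then $|\mathbf x-\mathbf y|\le b^{-\ell}$, and
$$t|g(\mathbf x)-g(\mathbf y)|=b^{-\ell}\,t\sigma^\ell\,|H_\ell(\mathbf x)-H_\ell(\mathbf y)|.\tag{9}$$

Suppose first that the two points lie in different cores of level $\ell+1$. If $\ell\ge\ell_t$, then $e_t(\mathbf x)\ge b^{-\ell}$. If $\ell<\ell_t$, then (8) and Lemma 11(i) show that (9) is at least $b^{-\ell}$. Either way, (1) holds.

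Otherwise at least one of the points lies in a level-$\ell$ shell. Name them so that $\mathbf x$ does, with coordinates $(u,\xi)$. If $\mathbf y$ also does, with coordinates $(u',\xi')$, require $\bar u'\le\bar u$. Write $\tau=\tau(\mathbf x)$. There are three cases.

- *$m=1$ or $\tau<1$.* Then $e_t(\mathbf x)\ge b^{-\ell}$, so (1) holds.
- *$m\ge2$, $\tau\ge1$, and $\mathbf y$ is not in the shell of $\mathbf x$.* By (8) and Lemma 11(ii), the quantity (9) is at least $b^{-\ell}\tau\ge b^{-\ell}$.
- *$m\ge2$, $\tau\ge1$, and both points lie in the same shell.* Here $\beta t\sigma^\ell\ge1$ and $\tau\ge\tau(\mathbf y)$. Apply (7), the slack inequality for $f$, the monotonicity of $e'$, and Lemma 11(iii):
$$\begin{aligned}b^\ell|\mathbf x-\mathbf y|&\le|u-u'|+|\xi-\xi'|\\&\le|u-u'|+\tau|f(\xi)-f(\xi')|+e'_\tau(\xi)+e'_\tau(\xi')\\&\le\beta t\sigma^\ell\big(|u-u'|+\bar u|f(\xi)-f(\xi')|\big)+e'_{\tau(\mathbf x)}(\xi)+e'_{\tau(\mathbf y)}(\xi')\\&\le t\sigma^\ell|H_\ell(\mathbf x)-H_\ell(\mathbf y)|+b^\ell\big(e_t(\mathbf x)+e_t(\mathbf y)\big).\end{aligned}$$
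By (9), this is (1).

*Step 5: integrating the slack.* By (6) and the definition of $\ell_t$,
$$b^{-p\ell_t}\le\sigma^{\kappa m\ell_t}\le(\beta t)^{-\kappa m}.$$
On a level-$\ell$ shell, (7) gives $d\mathbf x\lesssim(s_\ell/b)^dw_\ell\,du\,d\xi$. The cells at that level have total volume at most $1$. By (5) and the inequality $\mathbf 1_{\tau<1}\le(\tau^{-\kappa}+w)^{m-1}$, the second summand of $e_t$ contributes to $\int e_t^p$, at level $\ell$, at most a constant times
$$\begin{aligned}&b^{-p\ell}w_\ell\int_0^1\big((\beta t\sigma^\ell\bar u)^{-\kappa}+w\big)^{m-1}du\\&\qquad\lesssim w\,(2b^{-p})^\ell\,\sigma^{\ell(1-\kappa(m-1))}\,(t^{-\kappa}+w)^{m-1}\int_0^1\bar u^{-\kappa(m-1)}du .\end{aligned}$$
Since $\kappa(m-1)<1$, the last integral is finite and the power of $\sigma$ is at most $1$. Also $2b^{-p}\le1/2$. Summing over $\ell$ gives
$$\int e_t^p\lesssim t^{-\kappa m}+w(t^{-\kappa}+w)^{m-1}\lesssim(t^{-\kappa}+w)^m,$$
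which is (c). □

*Proof of the upper bounds in Theorem 2.* Fix $\kappa$ as in Proposition 8, and take $M=1$, $t\ge1$ and $w=t^{-\kappa}$. Lemma 7 gives an autoencoder with budget $\lesssim_\kappa t^{1+\kappa}$ and $\mathbb E[\operatorname{err}^p]\lesssim_\kappa t^{-\kappa m}$. Therefore
$$\mathcal R_p(L)\lesssim_\kappa L^{-\kappa m/(p(1+\kappa))}.$$
In case (i), $\kappa$ can be arbitrarily close to $p/n$, and the exponent approaches $m/(n+p)$. In case (ii), $\kappa$ can be arbitrarily close to $1/(m-1)$, and the exponent approaches $1/p$. □

### S2.4. Probability of a large error

*Proof of Theorem 3, lower bound.* Since $d\ge m+1$, we can place a scaled copy of the complex $K$ from Lemma 10 in $[0,\frac12]^d$. Choose $\varepsilon_0>0$ so that disjoint faces of $K$ are at least $4\varepsilon_0$ apart.

For every $\mathbf a\in[0,\frac12]^d$, the encoder identifies two points of $K+\mathbf a$ at distance at least $4\varepsilon_0$. They have the same reconstruction, so one of them has $\operatorname{err}\ge2\varepsilon_0$. The function $\operatorname{err}$ is $(L+1)$-Lipschitz, so it exceeds $\varepsilon_0$ throughout the open ball of radius $\varepsilon_0/(L+1)$ around that point.

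The point lies in a $k$-dimensional face, and $K$ has finitely many faces. Writing $\operatorname{vol}_k$ for $k$-dimensional volume on $K$, we obtain, uniformly in $\mathbf a$,
$$\operatorname{vol}_k\{\mathbf y\in K:\operatorname{err}(\mathbf y+\mathbf a)>\varepsilon_0\}\gtrsim L^{-k}.$$
Integrating over $\mathbf a$ and exchanging the integrals gives $\operatorname{vol}_k(K)\,\mathbb P(\operatorname{err}>\varepsilon_0)\gtrsim L^{-k}$. □

*Proof of Theorem 3, upper bound.* We prove the bound for every $\varepsilon\in(0,1]$. Let $h=\lceil1/\varepsilon\rceil$. Cut $Q$ into cubes of side $1/h$, and cut each cube into $d!$ simplices according to the order of the local coordinates. Number the vertices $1,\dots,N$, where $N=(h+1)^d$. The piecewise linear hat function $\lambda_j$ of vertex $j$ has Lipschitz constant $\lesssim h$.

Let $\theta(\mathbf x)$ be the $(k+1)$-st largest of the numbers $\lambda_j(\mathbf x)$. For $\delta>0$, define
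$$\mu_j=(\lambda_j-\theta)_+,\qquad S=\sum_j\mu_j,\qquad\omega_j=\frac{\mu_j}{\max\{S,\delta\}},\qquad g=\sum_j\omega_j\,(j,j^2,\dots,j^m).$$
At most $k$ of the $\mu_j$ are nonzero at any point. As maps into $\ell_1$, the vectors $\mu$ and $\omega$ therefore have Lipschitz constants $\lesssim h$ and $\lesssim h/\delta$. Hence $\operatorname{Lip}(g)\lesssim hN^m/\delta$.

Let $E=\{S<\delta\}$. At a point of $E$, the $k+1$ largest barycentric coordinates of its simplex lie within $\delta$ of each other. For each choice of these coordinates, this confines $k$ independent affine functions to intervals of length $2\delta$. Thus $E$ occupies a fraction $\lesssim\delta^k$ of each simplex, and $\mathbb P(E)\lesssim\delta^k$.

Now let $\mathbf x,\mathbf y\notin E$ with $|\mathbf x-\mathbf y|>2/h$. Then $\omega(\mathbf x)$ and $\omega(\mathbf y)$ are probability vectors with disjoint supports, which together have at most $2k\le m+1$ elements. Lagrange interpolation gives a polynomial $P$ of degree at most $m$ that equals $1$ on the first support and $0$ on the second. The nodes are distinct integers in $[1,N]$, so the absolute values of the coefficients of $P$ sum to at most $t:=k(N+1)^m$. The constant term cancels in the following difference, and so
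$$1=\sum_j\big(\omega_j(\mathbf x)-\omega_j(\mathbf y)\big)P(j)\le t\,|g(\mathbf x)-g(\mathbf y)| .$$

Consequently (1) holds for this $t$ with $e_t=1$ on $E$ and $e_t=1/h$ elsewhere. Lemma 7 gives an autoencoder with error at most $\varepsilon$ outside $E$, and with budget
$$t\operatorname{Lip}(g)\lesssim h^{2dm+1}/\delta .$$
Choosing $\delta$ to be a sufficiently large constant times $h^{2dm+1}/L$ completes the proof. □

### S2.5. The corollaries

*Proof of Corollary 4.* Since $\operatorname{err}\le1$, for every $\varepsilon\in(0,1]$ we have
$$\varepsilon_0^p\,\mathcal F_{\varepsilon_0}(L)\le\mathcal R_p(L)^p\le\varepsilon^p+\mathcal F_\varepsilon(L).$$
The bounds of Section S2.4, with $\varepsilon=L^{-k/(p+(2dm+1)k)}$, give the first claim.

For the second, note that $m/(n+p)\le1/p$ exactly when $p(m-1)\le n$. In that range Theorem 2(i) applies. Outside it, $k=1$ because $m\le2$, and the lower bound $L^{-1/p}$ matches the upper bound in Theorem 2(ii). □

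*Proof of Corollary 6.* We have $\Delta_T(\mathbf x)=\frac2d\|\mathbf x-T(\mathbf x)\|_1$, and hence
$$\tfrac2d\,|\mathbf x-T(\mathbf x)|\le\Delta_T(\mathbf x)\le2\,|\mathbf x-T(\mathbf x)| .$$
The coupling $(\mathbf x,T(\mathbf x))$ also gives $W_1(T_\#\mathbb P,\mathbb P)\le\mathbb E|\mathbf x-T(\mathbf x)|$. Both infima in (i) are therefore of order $\mathcal R_1(L)$, and Theorem 2(i) applies because $m-1\le n$. The infimum in (ii) lies between $\mathcal F_{d\varepsilon/2}(L)$ and $\mathcal F_{\varepsilon/2}(L)$, so Theorem 3 applies whenever $\varepsilon\le2\varepsilon_0/d$. □
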